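# Safety Layers with Closed-Form Density in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative imitation policy can be made safe by a final layer that replaces unsafe actions with nearby safe ones. To train through such a layer, one wants the exact density of its output. The known general construction enumerates a grid, so it needs exponentially many safety checks in the action dimension $n$. We remove this exponential dependence.

Consider Gaussian proposals and an arbitrary measurable safe set, accessible only through a yes/no checker. We construct a layer that is always safe, keeps safe proposals, has a closed-form density and gradient, and uses $O(n\log^2 n)$ checks at any fixed accuracy. With high probability, it moves the proposal by at most $1+\varepsilon$ times the distance to the nearest safe action, up to a small additive term and a discarded set of small probability. Discarding such a set is unavoidable, and $\Omega(n)$ checks are necessary. When it suffices to approximate the policy conditioned on safety, we give a simpler layer whose number of checks is independent of $n$ and optimal up to a constant factor.

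## 1 Introduction and Related Work

Imitation learning (IL) is used to control robots and vehicles and to simulate the people around them. These uses call for stochastic policies that obey hard constraints. It is often feasible to check whether *one* action is safe, but describing *all* safe actions is much harder.

**Fail-safe generative IL.** Geiger and Straehle (2022) compose a Gaussian or normalizing-flow policy with a *safety layer* and train the composition adversarially (Ho and Ermon, 2016). They show that adding the layer only after training can cause imitation error quadratic in the horizon. To train with the layer in place, they require its output to have a closed-form density. Their *distance-based* layer sends an unsafe proposal to the nearest safe cell of a grid. Their *probability-based* layer approximates conditioning on the safe set.

**The dimension challenge.** Both layers first check every cell, which takes $k^n$ checks with $k$ cells per axis. The authors name the resulting restriction to low dimension as their first limitation. They leave open whether such layers can be built tractably in general.

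There are two obstacles. Finding a nearby safe action is a nonconvex search with binary feedback. Evaluating the density requires accounting for all unsafe proposals that lead to a given action. Rejection sampling overcomes neither: it moves a standard Gaussian proposal by about $\sqrt{2n}$, and its density contains an unknown normalizer.

**Existing guarantees and their limitations.** Projection layers (Dalal et al., 2018; Donti et al., 2021) and related constrained policies (Stolz et al., 2024; Findeisen et al., 2026) use explicitly given convex sets. Flows fitted to the feasible set (Brahmanage et al., 2023) have densities but can output infeasible actions. Recent high-dimensional filters use local search or a learned approximation of the projection (Wu et al., 2026; Zhang et al., 2026). Models defined by resampling are trained with an estimated normalizer or a likelihood bound (Bauer and Mnih, 2019; Lawson et al., 2019).

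The closest theory is *computational concentration of measure* (Etesami et al., 2020). Beigi et al. (2025) move a Gaussian point into any set of mass $Z$ in time $\mathrm{poly}(n/Z)$, with mean squared displacement $O(\log(1/Z))$. This is the worst-case distance for sets of that mass, and it can be far larger than the distance to the set at hand. We know of no earlier black-box guarantee, polynomial in $n$, that is relative to the latter distance.

**Ideas we build on.** We use four existing ideas.

1. Resampling within an orbit, as in orbital MCMC (Neklyudov and Welling, 2022), combined with random shifts (Cranley and Patterson, 1976).
2. The drift of Föllmer (1985), which steers Gaussian noise to a target at small cost (Lehec, 2013). Huang et al. (2021) estimate it by Monte Carlo, and our telescoping discretization bound resembles that of Benton et al. (2024).
3. Conditioning on a noisy observation, as in stochastic localization (Eldan, 2013) and diffusion-based editing (Meng et al., 2022). We pair it with a Lipschitz property familiar from randomized smoothing (Cohen et al., 2019).
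4. Maximal coupling by rejection (Thorisson, 2000).

**Main contributions and paper structure.**

- Our main result is a distance-based layer for arbitrary safe sets. It finds a $(1+\varepsilon)$-nearest safe action, in the sense above, with near-linearly many checks, and it has a closed-form density and gradient (Thm. 2).
- We give a probability-based layer with closed-form density and gradient. It approximates conditioning to KL error $\varepsilon$ with $O(1/(Z\varepsilon))$ checks in every dimension (Thm. 1).
- We prove lower bounds for both tasks (Thm. 3). Together with Prop. 2, they also show that Gaussian computational concentration at constant confidence has query complexity $n/Z$, up to logarithmic factors, when $n\gg\log(1/Z)$.

Sec. 2 states the problem, Sec. 3 develops the tools, and Sec. 4 assembles the layers. All proofs are in Appendix A.

## 2 Setting and Problem Formulation

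**Setting and definitions.** Fix a time stage and a state. We write $\gamma$ for the standard Gaussian measure and its density, in any dimension, and $\gamma_A$ for $\gamma$ conditioned on $A$.

- The *reference policy* is a Gaussian or a normalizing flow. We work in its latent coordinates, where its proposal is $X\sim\gamma$ on $\mathbb R^n$. Densities transfer to action coordinates by a change of variables.
- The trainable *pre-safe policy* has density $w_\theta\gamma$. Here $w_\theta>0$ is differentiable in $\theta$ and $w_0=1$, so $\theta=0$ stands for the current parameters.
- The *safe set* $S\subseteq\mathbb R^n$ is Borel and otherwise arbitrary. Put $U=\mathbb R^n\setminus S$ and $Z=\gamma(S)$. A *check* reveals whether one point lies in $S$.
- We know one open *fallback box* $B\subseteq S$, however small, and a diffeomorphism $\psi:\mathbb R^n\to B$. With a Lipschitz safety cost, one strictly safe action provides such a box.
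- Distance is measured by $\|v\|=|Mv|$, where $|\cdot|$ is the Euclidean norm and $M$ is a given matrix of operator norm at most 1. For a Gaussian policy with any covariance, this covers Euclidean distance between actions, in units of the largest standard deviation.
- A *safety layer* is a randomized map from the proposal $X$ to an action $Y$. It must satisfy $Y\in S$ always, and $Y=X$ whenever $X\in S$. It may use a *seed*, drawn in advance and independently of $X$, as well as private randomness at run time.
- The layer has *closed form* if the following holds for every seed. Its output density $q_\theta(y)$, with the proposal and the private randomness integrated out, is an explicitly computable rational function of finitely many values $w_\theta(x_i)$. The points $x_i$ and the coefficients do not depend on $\theta$. The same checks therefore give both $q_\theta(y)$ and $\nabla_\theta q_\theta(y)$ exactly.

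We assume exact real arithmetic. Apart from evaluations of $w_\theta$ and $\psi$, the arithmetic cost of our layers is polynomial in $n$ and the stated number of checks.

**Goal formulation.** We seek closed-form safety layers that use few checks. At $\theta=0$, a probability-based layer should have $q_0\approx\gamma_S$, and a distance-based layer should make $\|Y-X\|$ nearly minimal.

We also want $q_0/\gamma$ to be bounded independently of $n$ outside $B$. Without this requirement, one could obtain a closed form by hiding the proposal in the low-order digits of the output. The resulting likelihood would say little about the policy's behavior.

## 3 General Theoretical Tools for Safety Layers in High Dimension

### 3.1 Orbit Layers with Differentiable Closed-Form Density

The first tool redistributes probability only within finite groups of points. Normalization then becomes a finite sum.

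Let $\Phi$ be the coordinatewise normal distribution function. The seed consists of independent uniform shifts $v_1,\dots,v_K\in[0,1)^n$. For $t\in[0,1)^n$, define
$$T_j(t)=\Phi^{-1}\Big(\frac{j-1+a_1}{K},a_2,\dots,a_n\Big),\qquad\text{where } a=t+v_j \bmod 1 .$$
Outside a null set, each $x$ lies in exactly one *orbit* $\{T_1(t),\dots,T_K(t)\}$, and this orbit can be computed from $x$. Write $\langle g\rangle(x)$ for the average of a function $g$ over the orbit of $x$.

**Definition 1 (Orbit layer).** Let $f\ge0$ vanish on $U$. The *orbit layer with weight $f$* keeps a safe proposal. It moves an unsafe proposal $x$ to a point of its orbit, chosen with probability proportional to $f$. If $\langle f\rangle(x)=0$, or if the orbit is undefined, it uses the fallback $\psi(x)$.

**Proposition 1 (Density of an orbit layer).** For every seed, and with $0/0=0$, the output density is
$$q_\theta(y)=\gamma(y)\Big[1_Sw_\theta+f\,\frac{\langle 1_Uw_\theta\rangle}{\langle f\rangle}\Big](y)+1_B(y)\,\big[\gamma w_\theta1_U1_{\langle f\rangle=0}\big](\psi^{-1}(y))\,\big|\det J_{\psi^{-1}}(y)\big|.\tag{1}$$
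In particular, $\gamma\le q_0\le K\gamma$ on $S\setminus B$.

### 3.2 Reaching the Safe Set by Invertible Maps

Points of an orbit are far apart, so finding nearby safe actions takes a different tool. We use auxiliary Gaussian noise $\xi\in\mathbb R^{n'}$ and keep every operation invertible.

**Definition 2 (Candidate map).** A *candidate map* is a measurable volume-preserving bijection $F$ of $\mathbb R^n\times\mathbb R^{n'}$. At $\omega=(x,\xi)$ it *offers* the first component of $F(\omega)$ as an action. The offer is *$L$-admissible* if it is safe and $\gamma(\omega)\le L\,\gamma(F(\omega))$. The *cost* of $F$ is the number of checks needed to evaluate $F$ or $F^{-1}$.

**Proposition 2 (Reaching a set of given mass).** Let $\beta,z\in(0,\frac12]$. There are $H=\lceil1/(z\beta)\rceil$ seeded candidate maps, each of cost
$$O\big(n\,z^{-1}\beta^{-4}\log^2(2n)\log^4(1/(z\beta))\big),$$
with the following property. Suppose $Z\ge z$. With probability at least $1-6\beta$ over the seed and $(X,\xi)\sim\gamma$, some map makes a $(2/z)$-admissible offer $Y$ with
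$$|Y-X|\le\sqrt{2\log(1/Z)}+5\sqrt{\log(1/\beta)} .$$
All $H$ offers can be computed and checked together within the same cost bound.

### 3.3 From Mass to Distance by Localization

Prop. 2 depends only on the mass of $S$. To make it sensitive to distance, we freeze most of the randomness in $X$ and apply it to the rest.

For a scale $\sigma>0$, put
$$P=(I+M^\top M/\sigma^2)^{-1/2},\qquad \bar P=(I-P^2)^{1/2}.$$
Take $\zeta\sim\gamma$ independent of $X$, and set
$$G=PX-\bar P\zeta,\qquad \bar G=\bar PX+P\zeta.\tag{2}$$
This change of coordinates is orthogonal. Hence $G$ and $\bar G$ are independent standard Gaussians, and $X=PG+\bar P\bar G$. Define the *local safe set* and its mass by
$$S_{\bar G}=\{g:Pg+\bar P\bar G\in S\},\qquad Z_\sigma(X,\zeta)=\gamma(S_{\bar G}).$$

**Proposition 3 (Local mass is controlled by distance).** We have $\|Pv\|\le\sigma|v|$ for all $v$. Moreover, for $\beta\in(0,\frac12]$ there is a set $E_\sigma\subseteq S$ with $\gamma(E_\sigma)\le\beta$ such that, for every $x$, with probability at least $1-\beta$ over $\zeta$,
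$$\sigma\sqrt{2\log(1/Z_\sigma(x,\zeta))}\le\operatorname{dist}(x,S\setminus E_\sigma)+2\sigma\sqrt{\log(1/\beta)} .$$

The left side is the leading displacement term obtained by applying Prop. 2 to the local safe set. No constant factor is lost between the two propositions, which is what allows an approximation factor of $1+\varepsilon$.

### 3.4 From Candidate Maps to a Closed-Form Density

Choosing the nearest admissible offer gives an output density that still contains an integral over $\xi$. The last tool removes this integral while rarely changing the action.

**Proposition 4 (Exact density for a candidate search).** Suppose we are given $H'$ candidate maps of cost at most $Q_0\ge1$, a threshold $L\ge1$, and an orbit size $K$. There is a closed-form safety layer whose density has the form (1). Evaluating the density takes $O(K^2H'^2Q_0)$ checks, and applying the layer takes that many in expectation.

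At $\theta=0$, the following event has probability at most $5H'L/\sqrt K$: the proposal is unsafe, an $L$-admissible offer exists, and the layer fails to adopt the nearest such offer.

## 4 Method: Two Safety Layers and Their Optimality

### 4.1 Probability-Based Layer

This layer is the orbit layer with $f=1_Sw_\theta$.

To assess its gradient, fix a parameter direction and write $\partial$ for the derivative along it at $\theta=0$. Assume that the score $s=\partial w_\theta$ has mean zero and finite variance under $\gamma$. Under the usual regularity conditions, the pre-safe policy conditioned on $S$ has score $s_S=s-\int s\,d\gamma_S$.

**Theorem 1 (Conditioning with a dimension-free number of checks).** This layer has closed form, and its density takes at most $2K$ checks. At $\theta=0$ it uses the fallback with probability at most $e^{-KZ}$. In expectation over the seed,
$$\mathbb E\,\mathrm{KL}(\gamma_S\,\|\,q_0)\le\frac{1-Z}{KZ}.$$
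If $KZ\ge1$, then also
$$\mathbb E\int_{S\setminus B}|\partial\log q_\theta-s_S|\,d\gamma_S\le\sqrt{\frac{2\operatorname{Var}_\gamma s}{K}}+\sqrt{\frac{\operatorname{Var}_{\gamma_S}s}{KZ}} .$$

### 4.2 Distance-Based Layer

On an unsafe proposal, this layer runs three modules.

**(a)** *Localization* forms the local safe set at each of the scales $\sigma=1,\frac12,\frac14,\dots$, down to a smallest scale.

**(b)** *Candidate search* applies Prop. 2 at each scale and selects the nearest admissible offer.

**(c)** *Density correction* applies Prop. 4 to this selection.

**Theorem 2 (Nearest safe action with closed-form density).** Let $\varepsilon,r\in(0,1]$ and $\delta\in(0,\frac12]$. Put
$$\Gamma=\big(\delta^{-1}\log(e/r)\big)^{C/\varepsilon^2},$$
where $C$ is a universal constant. In every dimension $n$ there is a safety layer with the following properties, for every safe set $S$.

1. It has closed form. Its density and gradient take at most $\Gamma\,n\log^2(2n)$ checks, and applying it takes at most that many in expectation.
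2. For every seed, $\gamma\le q_0\le\Gamma\gamma$ on $S\setminus B$.
3. Suppose $Z\ge\delta$. There is a deterministic set $E\subseteq S$ with $\gamma(E)\le\delta$ such that, at $\theta=0$ and with probability at least $1-\delta$, the fallback is not used and
$$\|Y-X\|\le(1+\varepsilon)\operatorname{dist}(X,S\setminus E)+r.\tag{3}$$

**Remark 1 (Comparison with other layers).** Take any safety layer whose output density is at most $D\gamma$, even one designed with complete knowledge of $S$. Its output lies in $E$ with probability at most $D\delta$. So with probability at least $1-(D+1)\delta$, our layer moves the proposal at most $1+\varepsilon$ times as far as that layer does, plus $r$.

For example, safety may depend only on a few unknown directions. A competitor acting in those directions has a bound $D$ that does not depend on $n$. Our layer matches it without being told the directions.

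**Remark 2 (Rollouts).** Use an independent seed at each of $T$ stages. Every executed action is safe, and the policy's contribution to the trajectory likelihood is a product of the densities (1). If $Z\ge\delta$ at all visited states, then at $\theta=0$ the bound (3) holds throughout with probability at least $1-T\delta$.

### 4.3 Lower Bounds

Here $M=I$, and $c>0$ is a universal constant. Parts 1 and 2 do not require the procedure to have a density.

**Theorem 3 (Necessary number of checks).** Let $\delta\in(0,\frac1{10}]$. In parts 1 and 2, consider a procedure that returns a safe action and uses at most $Q$ checks in expectation on every $S$.

1. Let $1\le R\le\sqrt n/10$. If $\mathbb P(|Y-X|\le R)\ge0.9$ whenever $Z\ge\delta$, then $Q\ge cn/(\delta R^2)$.
2. Let $n\ge130^2$. Suppose that whenever $Z\ge\delta$, there is a set $E$ with $\gamma(E)\le\delta$ for which (3) holds with $\varepsilon=r=1$ and probability at least $0.9$. Then $Q\ge cn/\delta$.
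3. Let $0<z\le\frac12$ and $0<\varepsilon\le10^{-4}$. Suppose a seeded density $q$ can be evaluated with $Q$ checks, and that $\mathbb E\,\mathrm{KL}(\gamma_S\|q)\le\varepsilon$ whenever $Z\ge z/2$. Then $Q\ge c/(z\varepsilon)$.

By part 2, Thm. 2 is optimal in $n$ up to the factor $\log^2(2n)$. Letting $\delta\to0$ shows that the set $E$ cannot be dropped. By part 3, Thm. 1 is optimal up to a constant factor.

## 5 Conclusion

Safe generative policies with exact densities need neither an enumeration of the safe set nor convexity or smoothness of it. A checker for single actions and one fallback box are enough. Approximate conditioning costs a dimension-free number of checks, and approximate projection costs a near-linear number.

Several limitations remain.

- The factor $\Gamma$ is large, and we have not shown that its dependence on $\varepsilon$ is necessary. The layer of Thm. 1 is the one with practical constants.
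- The accuracy guarantees concern the reference policy, which is held fixed when differentiating. Safety and exactness of the density hold for all $\theta$.
- For nonlinear flows, distance is measured in latent coordinates.
- By Thm. 3, safe sets of exponentially small mass cannot be handled efficiently without more structure than a checker provides.

We report no experiments.

**Broader Impact Statement.** The layers are safe only relative to the checker and the fallback box, and they inherit any modeling errors in these. The running time of the distance-based layer is bounded only in expectation. A real-time deadline that triggers the fallback would preserve safety but change the density.

# Appendix

## A Proofs

We use Pinsker's inequality and three standard Gaussian facts.

**(G1)** If a law $\lambda$ has mean $u$, expanding the Gaussian density gives
$$\mathrm{KL}(\lambda\,\|\,\gamma(\cdot-v))=\mathrm{KL}(\lambda\|\gamma)-\tfrac12|u|^2+\tfrac12|u-v|^2 .$$
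Taking $v=u$ shows that the mean of $\gamma_A$ has squared norm at most $2\log(1/\gamma(A))$.

**(G2)** For a probability law $\lambda=\rho\gamma$ with $\rho$ smooth and positive, $\mathrm{KL}(\lambda\|\gamma)\le\frac12\mathbb E_\lambda|\nabla\log\rho|^2$ (Gross, 1975).

**(G3)** The points at Euclidean distance at least $t$ from $A$ have Gaussian mass at most $e^{-t^2/4}/\gamma(A)$ (Maurey, 1991).

### A.1 Proofs for Sec. 3

#### A.1.1 Proof of Prop. 1

The first coordinate divides $\mathbb R^n$ into $K$ slabs of Gaussian mass $1/K$. The map $T_j$ sends the uniform law to $\gamma$ conditioned on the $j$-th slab. Hence, for every seed,
$$\int\langle g\rangle\,d\gamma=\int g\,d\gamma.\tag{4}$$

For fixed $t$, the points $T_j(t)$ are independent over the seed, and each has the law of its slab. The average variance within slabs is at most the total variance. So if $g$ does not depend on the shifts,
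$$\mathbb E\int\Big(\langle g\rangle-\int g\,d\gamma\Big)^2d\gamma\le\frac{\operatorname{Var}_\gamma g}{K}.\tag{5}$$

Kept proposals give the first term of (1). For a bounded test function $\varphi$, proposals moved within their orbit contribute
$$\int1_Uw_\theta\frac{\langle f\varphi\rangle}{\langle f\rangle}d\gamma=\int\frac{\langle1_Uw_\theta\rangle\langle f\varphi\rangle}{\langle f\rangle}d\gamma=\int\varphi f\frac{\langle1_Uw_\theta\rangle}{\langle f\rangle}d\gamma .$$
Both equalities use (4) and the fact that orbit averages are constant on orbits. This gives the second term. The third is the change-of-variables formula for $\psi$.

At a safe point, $f/\langle f\rangle\le K$ and $\langle1_U\rangle\le(K-1)/K$. This gives the stated bounds. ∎

#### A.1.2 Proof of Prop. 2

**Construction.** Put
$$\eta=\frac{\beta^2}{\log(e/z)},\qquad m=\Big\lceil\frac1\eta\log\frac{2nH}\beta\Big\rceil,\qquad s_k=(1-\eta)^k,\qquad\Delta_k=\eta s_k .$$
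Let $N\ge6$ be the least integer with
$$m\eta\,(2n+4\log N)\le Nz\beta^2.\tag{6}$$

The seed holds independent vectors $W_{k,l}\sim\gamma$, for $0\le k<m$ and $1\le l\le N$. Let $\hat u_k(y)$ be $\sqrt\eta$ times the average of those $W_{k,l}$ for which $y+\sqrt{s_k}W_{k,l}\in S$. If there are none, set $\hat u_k(y)=0$.

The noise $\xi$ consists of $m+H$ vectors in $\mathbb R^n$. Since $\sum_{k<m}\Delta_k+s_m=1$, there is an orthogonal change of coordinates from $(x,\xi)$ to $(G_0,\dots,G_m,V_1,\dots,V_H)$ with
$$x=\sum_{k<m}\sqrt{\Delta_k}\,G_k+\sqrt{s_m}\,G_m .$$
Starting from $y_0=0$, define for $k<m$
$$G_k'=G_k+\hat u_k(y_k),\qquad y_{k+1}=y_k+\sqrt{\Delta_k}\,G_k' .$$
In these coordinates, $F_i$ replaces $G_k$ by $G_k'$ for all $k<m$ and exchanges $G_m$ with $V_i$. Its offer is $Y_i=y_m+\sqrt{s_m}V_i$.

Each shift depends only on earlier coordinates, so $F_i$ preserves volume. Each $y_k$ is a function of the primed coordinates, so $F_i$ is inverted by subtracting the shifts. Either direction costs $mN$ checks, and the shifts are shared by all $i$.

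With $a=\log(2n/(z\beta))$, we have $m=O(a\log(e/z)/\beta^2)$ and $N=O(a(n+a)/(z\beta^2))$. This gives the stated cost.

**An ideal process.** Let $\tilde\mu$ be the law of $(G_0',\dots,G_{m-1}')$ given the seed. Its density relative to $\gamma$, evaluated at the realized path, is
$$\ell=\exp\Big(\sum_{k<m}\hat u_k(y_k)\cdot G_k+\tfrac12\mathcal E\Big),\qquad\text{where }\mathcal E=\sum_{k<m}|\hat u_k(y_k)|^2 .$$
This also equals $\gamma(\omega)/\gamma(F_i(\omega))$.

Put $h_k(y)=\mathbb P(y+\sqrt{s_k}W\in S)$ with $W\sim\gamma$. These functions are smooth and positive. They satisfy $h_0(0)=Z$ and $h_k(y)=\mathbb E\,h_{k+1}(y+\sqrt{\Delta_k}W)$.

Let $\mu$ be the path law with density $h_m(y_m)/Z$ relative to $\gamma$. It does not depend on the seed. Under $\mu$, the conditional law $\lambda_k$ of the $k$-th increment given the past has density $h_{k+1}(y_k+\sqrt{\Delta_k}\,\cdot)/h_k(y_k)$ relative to $\gamma$. By Gaussian integration by parts, its mean is
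$$u_k=\sqrt{\Delta_k}\,\nabla\log h_k(y_k)=\sqrt\eta\;\mathbb E[W\mid y_k+\sqrt{s_k}W\in S].$$
Define $u_m$ by the same formula. Write
$$d_k=\mathbb E_\mu\mathrm{KL}(\lambda_k\|\gamma),\qquad e_k=\tfrac12\mathbb E_\mu|u_k|^2.$$
The chain rule and (G1) give
$$\mathrm{KL}(\mu\|\tilde\mu)=\sum_{k<m}(d_k-e_k)+\frac12\sum_{k<m}\mathbb E_\mu|\hat u_k(y_k)-u_k|^2.\tag{7}$$

**Discretization error.** Since $\Delta_{k+1}=(1-\eta)\Delta_k$, (G2) gives $(1-\eta)d_k\le e_{k+1}$. By (G1), $e_m\le\eta\,\mathbb E_\mu\log(1/h_m)$. By the chain rule,
$$\sum_{k<m}d_k=\mathrm{KL}(\mu\|\gamma)=\log(1/Z)-\mathbb E_\mu\log(1/h_m).$$
Telescoping therefore yields
$$\sum_{k<m}(d_k-e_k)\le\eta\sum_{k<m}d_k+e_m\le\eta\log(1/Z)\le\beta^2 .$$

**Estimation error.** Fix $y_k$. Let $h=h_k(y_k)$ and $v=\mathbb E[\,|W|^2\mid y_k+\sqrt{s_k}W\in S]$. Jensen's inequality gives $e^{v/4}\le2^{n/2}/h$, so $v\le2n+4\log(1/h)$.

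The number $A$ of safe seed vectors is binomial with parameters $N$ and $h$. Given $A$, the mean squared error of $\hat u_k$ is at most $\eta v/\max(A,1)$. Also $\mathbb E[1/(A+1)]\le1/(Nh)$. So the mean squared error is at most $\eta v\min(1,2/(Nh))$.

The law of $y_k$ under $\mu$ has density $h_k/Z$ relative to its law under $\gamma$. Averaging over the seed and over $\mu$ gives
$$\mathbb E\,\mathbb E_\mu|\hat u_k(y_k)-u_k|^2\le\frac\eta Z\sup_{0<h\le1}\Big(2n+4\log\frac1h\Big)\min\Big(h,\frac2N\Big)\le\frac{2\eta(2n+4\log N)}{NZ}.$$
The supremum is attained at $h=2/N$, because $2/N\le1/e$. By (6), the second term of (7) has expectation at most $\beta^2$. Pinsker's and Jensen's inequalities now give
$$\mathbb E\,\mathrm{TV}(\mu,\tilde\mu)\le\beta.\tag{8}$$

**Four events.** Put $b=\sqrt{\log(1/\beta)}$.

(i) *We have $\ell\le2/Z$, except with probability $2\beta$.* On the set where $\ell>2/Z$, the density of $\mu$ is less than half that of $\tilde\mu$. This set therefore has $\tilde\mu$-mass at most $2\,\mathrm{TV}(\mu,\tilde\mu)$. Now apply (8).

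(ii) *Some $Y_i$ is safe, except with probability $2\beta$.* Under $\mu$, the failure probability would be
$$\mathbb E_\gamma[h_m(1-h_m)^H]/Z\le1/(HZ)\le\beta.$$
By (8), passing to $\tilde\mu$ adds at most $\beta$.

(iii) *We have $\sqrt{s_m}\,|V_i-G_m|\le1$ for all $i$, except with probability $\beta$.* Markov's inequality and a union bound give failure probability at most $2nHs_m\le\beta$.

(iv) *For fixed $\tau\in(0,1)$, except with probability $\beta$,*
$$\sum_k\hat u_k\cdot G_k\ge-\tfrac\tau2\mathcal E-b^2/\tau .$$
Indeed, $\hat u_k(y_k)$ depends only on the seed and on $G_0,\dots,G_{k-1}$. Hence $\exp(-\tau\sum_k\hat u_k\cdot G_k-\tau^2\mathcal E/2)$ has mean 1, and Markov's inequality applies.

**Conclusion.** Put $b'=\sqrt{\log(2/(Z\beta))}$ and $\tau=b/(b+b')$. On events (i) and (iv),
$$\frac{\mathcal E}2\le\frac{b'^2}{1-\tau}+\frac{b^2}\tau=(b+b')^2 .$$
By Cauchy–Schwarz, $|\sum_k\sqrt{\Delta_k}\,\hat u_k|\le\sqrt{\mathcal E}$. So on all four events, some offer is $(2/z)$-admissible and satisfies
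$$|Y_i-X|\le\sqrt2\,(b+b')+1\le\sqrt{2\log(1/Z)}+5b .$$
The last step uses $b^2\ge\log2$. ∎

#### A.1.3 Proof of Prop. 3

The symmetric matrices $P$, $\bar P$ and $M^\top M$ commute, and $M^\top M=\sigma^2P^{-2}\bar P^2$. Hence
$$\|Pv\|=\sigma|\bar Pv|\le\sigma|v|,\qquad|P^{-1}\bar P^2v|\le\|v\|/\sigma.\tag{9}$$

Let $A$ be a set of positive measure, and put $h(a)=\gamma(A-a)$. The gradient $\nabla\log h(a)$ is the mean of $\gamma_{A-a}$. By (G1), its norm is at most $\sqrt{2\log(1/h(a))}$. Therefore $\sqrt{2\log(1/h)}$ is 1-Lipschitz. (If $A$ has full measure, this function vanishes.)

Now
$$Z_\sigma(x,\zeta)=\gamma\big(P^{-1}S-P^{-1}\bar P^2x-\bar P\zeta\big).$$
By (9), for each $\zeta$ the function $x\mapsto\sigma\sqrt{2\log(1/Z_\sigma(x,\zeta))}$ is 1-Lipschitz with respect to $\|\cdot\|$.

Define
$$E_\sigma=\{y\in S:\ \mathbb P_\zeta(Z_\sigma(y,\zeta)<\beta^2)>\beta\}.$$
Since $\mathbb P(X\in S\mid\bar G)=Z_\sigma$, we have
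$$\beta\,\gamma(E_\sigma)\le\mathbb P(X\in S,\ Z_\sigma<\beta^2)=\mathbb E\big[Z_\sigma1_{Z_\sigma<\beta^2}\big]\le\beta^2 .$$

Take any $y\in S\setminus E_\sigma$. With probability at least $1-\beta$, the Lipschitz function above is at most $2\sigma\sqrt{\log(1/\beta)}$ at $y$. At $x$ it is then larger by at most $\|x-y\|$. Let $\|x-y\|$ decrease to $\operatorname{dist}(x,S\setminus E_\sigma)$ and use continuity of probability. ∎

#### A.1.4 Proof of Prop. 4

Condition on the seed of the candidate maps. All densities in this proof, except $q_\theta$, are relative to $\gamma$.

**The law of the selected candidate.** Let $\iota(\omega)$ be the index of the nearest admissible offer, with ties broken by index. Set $\iota(\omega)=0$ if the proposal is safe or no offer is admissible.

On the event $\iota\ne0$, the point $F_\iota(\omega)$ has the sub-probability density
$$\phi(\omega')=\sum_i1[\iota(\omega_i)=i]\;w_\theta(x_i)\,\frac{\gamma(\omega_i)}{\gamma(\omega')},\qquad\text{where }\omega_i=(x_i,\xi_i)=F_i^{-1}(\omega').$$
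Evaluating $\phi$ takes $O(H'^2Q_0)$ checks, and $\phi(y,\xi)=0$ for $y\in U$.

**A target law.** Add independent Gaussian vectors $\xi^1,\dots,\xi^K$ to the seed, and put
$$f(y)=\frac1K\sum_k\phi(y,\xi^k).$$
Let $q_\theta$ be the density (1) for this weight, using independent orbit shifts. Since $w_\theta>0$, the zero set of $f$ does not depend on $\theta$. Thus $q_\theta$ has closed form, and it takes $O(K^2)$ evaluations of $\phi$.

Construct independent orbits of size $K$ in $\mathbb R^{n'}$ as well, and write $\langle\cdot\rangle'$ for their averages. Define
$$\kappa(\xi\mid y)=\frac{\phi(y,\xi)}{\langle\phi(y,\cdot)\rangle'(\xi)},$$
with $\kappa=1$ where the denominator vanishes. Then $\langle\kappa\rangle'=1$ and $\phi=\kappa\,\langle\phi\rangle'$. So $\kappa(\cdot\mid y)$ is a probability density. To sample it, draw a Gaussian point and choose within its orbit in proportion to $\kappa$.

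Put
$$\phi_1(y,\xi)=\big(q_\theta/\gamma-1_Sw_\theta\big)(y)\,\kappa(\xi\mid y).$$
A *trial* draws a fresh proposal from $w_\theta\gamma$. If this proposal is unsafe, the trial applies the orbit layer to get $y$ and then draws $\xi$ from $\kappa(\cdot\mid y)$. Otherwise it returns nothing. The result of a trial has sub-probability density $\phi_1$, whose mass is $\mathbb P(X\in U)$.

**The layer.** Keep $X$ if it is safe. Otherwise proceed as follows.

1. Draw the auxiliary noise. If $\iota\ne0$, adopt the selected offer with probability $\min(1,\phi_1/\phi)$, evaluated at $F_\iota(\omega)$.
2. If nothing was adopted, repeat trials, accepting a result with probability $(1-\phi/\phi_1)_+$. Output the action of the first accepted result.

Every output is safe. Step 2 is reached with probability
$$\mathbb P(X\in U)-\int\min(\phi,\phi_1)\,d\gamma=\int(\phi_1-\phi)_+\,d\gamma .$$
This is also the acceptance probability of one trial. So the expected number of trials is at most 1, and the two steps together produce the density
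$$\min(\phi,\phi_1)+(\phi_1-\phi)_+=\phi_1.$$
Integrating out $\xi$ and adding the kept proposals gives exactly $q_\theta$.

**The rejection probability.** Let $\theta=0$. By admissibility, $\phi\le\Lambda:=H'L$. The selected offer is rejected with probability $\int(\phi-\phi_1)_+\,d\gamma$.

Put $h(y)=\int\phi(y,\xi)\,\gamma(d\xi)$ and $\nu=f\langle1_U\rangle/\langle f\rangle$. Since $\phi_1\ge\nu\kappa$,
$$(\phi-\phi_1)_+\le\kappa\,|\langle\phi\rangle'-h|+\kappa\,|h-f|+\kappa\,(f-\nu)_+ .$$
We bound the expected integral of each term.

- By (4) in $\xi$, the factor $\kappa$ can be dropped from the first term. By (5), this term contributes at most $\Lambda/\sqrt K$.
- The second term contributes at most $\Lambda/\sqrt K$, because $f(y)$ averages $K$ independent variables in $[0,\Lambda]$ with mean $h(y)$.
- By (4) in $y$, the third term integrates to $\int(\langle f\rangle-\langle1_U\rangle)_+\,d\gamma$.

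Since $\int h\,d\gamma\le\gamma(U)$, the last integrand is at most
$$\Big|\langle f\rangle-\int f\,d\gamma\Big|+\int|f-h|\,d\gamma+\big|\langle1_U\rangle-\gamma(U)\big| .$$
By (5) and the second bound above, this contributes at most $3\Lambda/\sqrt K$. The total is $5\Lambda/\sqrt K$. ∎

### A.2 Proofs for Sec. 4

#### A.2.1 Proof of Thm. 1

Formula (1) involves two orbits, so it needs at most $2K$ checks. The check points and the event $\langle f\rangle=0$ do not depend on $\theta$, so the layer has closed form.

Let $Z_j$ be the safe fraction of the $j$-th slab. An orbit contains no safe point with probability $\prod_j(1-Z_j)\le e^{-KZ}$.

Put $\rho=\langle1_S\rangle/Z$. By (4), $\int\rho\,d\gamma=1$. By (5), $\mathbb E\int(\rho-1)^2d\gamma\le(1-Z)/(KZ)$. On $S$, formula (1) gives $q_0\ge\gamma/\langle1_S\rangle$. Using (4) again,
$$\mathrm{KL}(\gamma_S\|q_0)\le\int\rho\log\rho\,d\gamma\le\int(\rho-1)^2d\gamma .$$

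On $S\setminus B$ we have $q_\theta=\gamma w_\theta\langle w_\theta\rangle/\langle1_Sw_\theta\rangle$. Hence
$$\partial\log q_\theta-s_S=\langle s\rangle-\frac{\langle1_Ss_S\rangle}{\langle1_S\rangle}.$$
By (4), the $\gamma_S$-integral of the absolute value is at most
$$\int\rho\,|\langle s\rangle|\,d\gamma+Z^{-1}\int|\langle1_Ss_S\rangle|\,d\gamma.$$
Both $s$ and $1_Ss_S$ have mean zero under $\gamma$, and the latter has variance $Z\operatorname{Var}_{\gamma_S}s$. When $KZ\ge1$, we also have $\mathbb E\int\rho^2d\gamma\le2$. Cauchy–Schwarz and (5) finish the proof. ∎

#### A.2.2 Proof of Thm. 2

**Parameters.** Let $J$ be the least positive integer with
$$7\cdot2^{1-J}\sqrt{\log(16J/\delta)}\le r.$$
Put
$$\beta=\frac\delta{16J},\qquad b=\sqrt{\log(1/\beta)},\qquad z=\beta^{128/\varepsilon^2},\qquad L=\frac2z .$$
The scales are $\sigma=2^{-j}$ for $0\le j<J$.

**Candidate maps.** At each scale, pass from $(X,\zeta)$ to $(G,\bar G)$ by (2). Keeping $\bar G$ fixed, apply a map of Prop. 2 for the set $S_{\bar G}$ to $(G,\xi)$. Then undo the change of coordinates.

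By Fubini's theorem, the composite is a candidate map. A check of $S_{\bar G}$ is one check of $S$. Since (2) is orthogonal, admissibility is preserved. A displacement $v$ of $G$ becomes a displacement $Pv$ of $X$.

This gives $H'=JH$ candidate maps. Apply Prop. 4 to them with $K=\lceil(10H'L/\delta)^2\rceil$.

**Parts 1 and 2.** We have $J=O(\log(e/(r\delta)))$. So $H'$, $L$, $K$, and the cost in Prop. 2 divided by $n\log^2(2n)$, are all at most $(\delta^{-1}\log(e/r))^{O(1/\varepsilon^2)}$. Part 1 now follows from Prop. 4, and part 2 from Prop. 1.

**Part 3.** Let $E$ be the union of the sets $E_\sigma$ from Prop. 3 over all scales. Then $\gamma(E)\le\delta/16$, and so $\gamma(S\setminus E)\ge\beta$. Put $R=\operatorname{dist}(X,S\setminus E)$. Except with probability $\beta+J\beta+6J\beta\le\delta/2$, the following all hold.

- We have $R\le3b$, by (G3) and $\|\cdot\|\le|\cdot|$.
- At every scale, $\sigma\sqrt{2\log(1/Z_\sigma)}\le R+2\sigma b$, by Prop. 3.
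- At every scale with $Z_\sigma\ge z$, some admissible offer lies within distance $\sigma\sqrt{2\log(1/Z_\sigma)}+5\sigma b$ of $X$. This is Prop. 2, applied conditionally on $\bar G$, together with (9).

On this event, take the largest scale with $7\sigma b\le\varepsilon R+r$. Such a scale exists by the choice of $J$.

If $\sigma<1$, maximality gives $R/\sigma\le14b/\varepsilon$. If $\sigma=1$, the same bound follows from $R\le3b$. In both cases $\sqrt{2\log(1/Z_\sigma)}\le16b/\varepsilon$, which means $Z_\sigma\ge z$. So some admissible offer lies within distance
$$R+7\sigma b\le(1+\varepsilon)R+r .$$

A safe proposal is not moved at all. For an unsafe proposal, Prop. 4 shows that the nearest admissible offer is adopted, outside a further event of probability $5H'L/\sqrt K\le\delta/2$. ∎

#### A.2.3 Proof of Thm. 3

Tile $\mathbb R^n$ by small cubes. Retain each cube independently with probability $p$, and let $\mathcal D$ be the union of the retained cubes. Below, $o(1)$ refers to the limit in which the mesh tends to zero and the fallback box moves to infinity, with all other parameters fixed.

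**The instances for parts 1 and 2.** Take $p=10\delta$ and an independent uniformly random unit vector $u$. Let $S$ consist of $B$ and all retained cubes whose center $a$ satisfies $u\cdot a\ge0$. Then $\gamma(S\setminus B)\to5\delta$ in probability.

*Claim.* Let $1\le R\le\sqrt n/10$. If $\mathbb P(|Y-X|\le R)\ge0.88$ on these random instances, then $Q\ge cn/(\delta R^2)$.

To prove the claim, call a check *informative* if it is the first check outside $B$ in some retained cube. A newly checked cube is retained with probability $p$, independently of the past. So the expected number of informative checks is at most $pQ$. With probability at least $0.95$, there are at most $k=\lfloor20pQ\rfloor$ of them.

Also, $\mathbb P(u\cdot X\le-\frac12)>0.3$, and $X$ lies within distance $R$ of $B$ with probability $o(1)$. Hence, with probability at least $0.12$, the procedure stops after at most $k$ informative checks and its output satisfies
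$$u\cdot(Y-X)\ge\tfrac13,\qquad|Y-X|\le R .$$

Condition on $X$, on $\mathcal D$ and on all randomness of the procedure. These are independent of $u$. The run is now determined by the answers to its informative checks. So at most $2^k$ outputs can arise from runs with at most $k$ informative checks.

A fixed unit vector has inner product at least $1/(3R)$ with $u$ with probability at most $e^{-n/(18R^2)}$ (Ball, 1997). Therefore
$$0.12\le2^ke^{-n/(18R^2)} .$$
Since $n/R^2\ge100$, this forces $k\ge c'n/R^2$ for a universal $c'>0$. The claim follows, and so does part 1.

**Part 2.** Fix a coarse tiling by cubes $A_j$ of diameter at most 1, and let the small cubes refine it. By the law of large numbers and dominated convergence,
$$\sum_j|\gamma(\mathcal D\cap A_j)-p\,\gamma(A_j)|\to0\quad\text{in mean}.$$

For a set $E$ with $\gamma(E)\le\delta$, let $A$ be the union of the coarse cubes that meet $S\setminus(B\cup E)$. With probability $1-o(1)$, simultaneously for all such $E$,
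$$4\delta-o(1)\le\gamma(\mathcal D\cap A)\le10\delta\,\gamma(A)+o(1).$$
Thus $\gamma(A)\ge\frac13$. By (G3) with $t=5$, we get $\operatorname{dist}(X,S\setminus E)\le6$ with probability at least $0.99$.

Inequality (3) then gives $|Y-X|\le13$ with probability at least $0.89-o(1)$. Apply the claim with $R=13$.

**Part 3.** Put $t=\sqrt{2\varepsilon}$ and $S=\mathcal D\cup B$, with either $p=z$ or $p=z(1+50t)$. Draw $y\sim\gamma$ and condition on $y\in\mathcal D$. Then $y$ is still Gaussian, and the other cubes are still retained independently with probability $p$.

Since $Z\to p$ in probability, Pinsker's inequality gives
$$\mathbb E\Big[\,\Big|p\,\frac{q(y)}{\gamma(y)}-1\Big|\ \Big|\ y\in\mathcal D\Big]=\mathbb E\int_{\mathcal D}\Big|q(x)-\frac{\gamma(x)}p\Big|\,dx\le t+o(1).$$
So $q(y)/\gamma(y)$ lies in $[(1-10t)/p,\,(1+10t)/p]$ with probability at least $0.9-o(1)$. The intervals for the two values of $p$ are disjoint, because $t<0.06$.

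One evaluation of $q$ therefore distinguishes the two cases with error at most $0.11$ in each. By Pinsker's inequality, the two laws of its transcript have KL divergence at least 1. By the chain rule, each check contributes at most
$$\mathrm{KL}\big(\mathrm{Ber}(z(1+50t))\,\|\,\mathrm{Ber}(z)\big)\le\frac{(50tz)^2}{z(1-z)}\le10^4z\varepsilon .$$
Hence $Q\ge10^{-4}/(z\varepsilon)$. ∎
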